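# Statistical Cost of Long Contexts: Sharp Thresholds for Single-Location Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-location regression, the label of a sequence of $L$ tokens in dimension $D$ is read off one token, selected by a hidden key. For bounded lengths and noiseless labels, the information-theoretic threshold is predicted to be $N=D$ samples, whatever the length. We ask how long a context can be learned from $N$ noisy samples of random lengths. We prove a variational formula for the Bayes-optimal risk of the maximum-correlation task. It determines a horizon: shorter sequences are predicted at the Bayes risk, and longer ones no better than by the null predictor. At a single length, this gives an all-or-nothing transition at an explicit multiple of $D\log\log L$ samples. Under hard selection with noise level $\Delta$, the threshold is $N/D\sim1+\log\log L/\log(1+\Delta^{-2})$, uniformly down to $\Delta=0$. Finally, we compute the limiting risk of softmax attention trained by norm-constrained least squares. It attains the optimal threshold if and only if the selection is hard.

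## 1 Introduction

Language models are trained on ever longer contexts, and retrieving one fact from such a context is a standard test of their abilities. The number of parameters of an attention layer does not depend on the context length. It is much less clear whether the number of samples needed to train it does.

Duranthon et al. (2025) formalize retrieval as single-location regression (SLR) with random sequence lengths, and show that softmax attention reaches the Bayes risk. For bounded lengths and $N=\alpha D$ samples, they use the replica method to compute the Bayes-optimal risk and the risk of the empirical risk minimizer (ERM). Two of their findings motivate this work. With noiseless labels, the information-theoretic threshold is $\alpha_{\rm IT}=1$ at every length. At finite $\alpha$, the softmax ERM falls short of the Bayes-optimal risk.

We ask the following question. *Given $N$ noisy samples whose lengths follow a law $P_L$, up to which length can retrieval be learned?*

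The answer comes from a balance. Two keys select the same token only if their angle is $O(1/\sqrt{\log L})$, and locating a key to this accuracy takes $\frac D2\log\log L$ nats. A noisy label supplies a bounded amount of information, and it does so only if its sequence is too long to be predicted already.

**Contributions and organization.** The model is described in Section 3, and the proofs are in the appendices.

- We compute the limiting mutual information and Bayes-optimal risk for a general law of the lengths (Section 4.1). The learning curve can be continuous, or have one or several jumps.
- At a single length, we obtain an all-or-nothing transition with an exact constant (Section 4.2). For hard selection, we connect it to $\alpha_{\rm IT}=1$ by a formula that is uniform in the noise (Section 4.3).
- We compute the training and test risks of the softmax ERM (Section 5). For soft selection its threshold is strictly larger than the optimal one, and by an unbounded factor if the labels are noiseless.

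## 2 Further related work

**Single-location models.** The task originates in Marion et al. (2024). The Bayes-optimal analysis of Troiani et al. (2025) and the multi-head extensions of Sagitova et al. (2026) and Catteau et al. (2026) keep the length fixed. Barnfield et al. (2025) study oracle errors as $L\to\infty$ and learning at fixed $L$. Bruno et al. (2026) describe the long-context limits of a given attention head. To our knowledge, the Bayes-optimal risk at diverging length has not been determined.

**Length dependence of sample complexity.** Edelman et al. (2022) show that the pseudo-dimension of a head grows at least like $\log L$. Yang et al. (2026) prove that hard-attention Transformers of bounded depth with $W$ parameters have worst-case VC dimension $\Theta(W\log(WL))$. Norm-based bounds can be free of $L$ (Trauger and Tewari, 2024), but the key norm required here diverges with $L$. These are distribution-free bounds on orders of magnitude. We obtain exact constants for one distribution, with lower bounds that hold for every estimator.

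**Methodology.** All-or-nothing transitions are known in sparse estimation (Reeves et al., 2019), and Niles-Weed and Zadik (2020) trace them to near-orthogonality of the hypotheses. Our variational formula resembles that of Luneau et al. (2020) for sparse generalized linear models, and the concave-hull solution of the generalized random energy model (Bovier, 2006).

The proofs use several existing ideas: the likelihood splitting behind soft covering (Wyner, 1975), its application to compression (Song et al., 2016), entropy increments (Haussler and Opper, 1997), and PAC-Bayesian smoothing (Catoni, 2007). The gap in Section 5 is analogous to Lapidoth's (1996) theorem on nearest-neighbor decoding under non-Gaussian noise.

## 3 Task and data model

### 3.1 Max-SLR on long sequences

Let $\sigma$ be the softmax, and let $\sigma(\infty\chi)$ be the indicator of the largest coordinate of $\chi$. Write $a=a_L=\sqrt{2\log L}$.

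The hidden pair $\theta^*=(k^*,v^*)$ is drawn from the uniform law $\pi$ on orthonormal pairs of $\mathbb R^D$. This is the normalized form of the Gaussian prior of Duranthon et al. (2025). For each sample, draw $L\sim P_L$ on $\{3,\dots,\bar L\}$, a matrix $X\in\mathbb R^{L\times D}$ of independent standard Gaussians, and
$$\epsilon^*\sim\sigma(\beta aXk^*),\qquad y=X_{\epsilon^*}v^*+\Delta\xi,\qquad \xi\sim\mathcal N(0,1).$$

This is their max-SLR model with signal strength $\nu=\beta a$. We fix $\beta\in(1,\infty]$, the range in which the selection concentrates on a few tokens. We call $\beta=\infty$ *hard selection*.

Set $s^2=1+\Delta^2$. Let $q$ and $\varphi_\Delta$ be the densities of $\mathcal N(0,s^2)$ and $\mathcal N(0,\Delta^2)$.

### 3.2 Information carried by one label

We use a classical result on the random energy model (Talagrand, 2003, §1.2; Bovier, 2006, Ch. 9). For $\chi\sim\mathcal N(0,I_L)$ and $1<\beta<\infty$, the decreasing rearrangement of $\sigma(\beta a\chi)$ converges in law in $\ell^1$ to a Poisson–Dirichlet sequence $p\sim{\rm PD}(1/\beta,0)$.

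If $J$ is drawn from $p$, then $p_J\sim{\rm Beta}(1-1/\beta,1/\beta)$ (Pitman and Yor, 1997). Hence $\mathbb E\sum_jp_j^2=1-1/\beta$. For $\beta=\infty$, set $p=(1,0,\dots)$.

Let the $z_j$ be independent standard Gaussians and let $y=z_J+\Delta\xi$. Define
$$\mathcal I=\mathbb E\log\frac{\sum_jp_j\varphi_\Delta(y-z_j)}{q(y)}\quad\text{if }\Delta>0,\qquad \mathcal I=\infty\quad\text{if }\Delta=0.$$
For hard selection, $\mathcal I=\frac12\log(1+\Delta^{-2})$.

### 3.3 Learning with attention

The dataset $\mathcal D$ consists of $N$ samples, independent given $\theta^*$, and $(X,y)$ denotes a fresh one. Softmax attention is $f_{k,v}(X)=\sigma(Xk)^\top Xv$. The Bayes predictor is $f_{\beta ak^*,v^*}$, and its risk is $s^2-\mathbb E|\sigma(\beta a\chi)|^2$.

| Notation | Meaning |
|---|---|
| $\mathcal E_{\rm Bayes}=\Delta^2+1/\beta$ | limit of the Bayes risk as $L\to\infty$ |
| $s^2$ | risk of the null predictor |
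| $\mathcal E_{\rm BO}=\mathbb E(y-\mathbb E[y\mid X,\mathcal D])^2$ | Bayes-optimal risk |
| $\mathcal L(k,v)=\frac1N\sum_\mu(y_\mu-f_{k,v}(X_\mu))^2$ | training loss |
| $\mathcal E(k,v)=\mathbb E[(y-f_{k,v}(X))^2\mid\theta^*]$ | test risk of given weights |

## 4 Bayes-optimal risk on long sequences

Except in Section 4.3, $\Delta$ is fixed and
$$D,\bar L\to\infty,\qquad\frac N{D\log\log\bar L}\to\gamma\in(0,\infty).\tag{1}$$
We assume that $L\to\infty$ in probability. We also assume that $\log\log L/\log\log\bar L$ converges in law, and call $F$ the limiting distribution function. No relation between $D$ and $\bar L$ is needed in Sections 4.1 and 4.2. The proofs are in Appendix B.

### 4.1 The retrieval horizon

**Theorem 4.1.** *Let $\Delta>0$. The mutual information satisfies*
$$\frac{I(\theta^*;\mathcal D)}{D\log\log\bar L}\longrightarrow\min_{0\le u\le1}\Big\{\frac u2+\gamma\,\mathcal I\,\big(1-F(u)\big)\Big\}.$$
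*The minimizer $u^*$ is unique for all but countably many $\gamma$. When it is unique, a posterior sample $(k,v)$ satisfies $|k-k^*|=(\log\bar L)^{-u^*/2+o_P(1)}$, and*
$$\mathcal E_{\rm BO}\longrightarrow F(u^*)\,\mathcal E_{\rm Bayes}+\big(1-F(u^*)\big)\,s^2.$$

The length $\exp((\log\bar L)^{u^*})$ acts as a horizon. The first term in the minimum is the cost of locating the key well enough for all lengths up to the horizon. The second is the information in the labels of the longer sequences, which remain unpredictable.

For example, if $F(u)=\sqrt u$, the learned fraction $F(u^*)=\min(1,\gamma\mathcal I)$ grows continuously.

Suppose instead that $F$ has mass $m$ at $u_1\in(0,1)$ and mass $1-m$ at $1$. If $m>u_1$, the two lengths are learned in separate jumps, at $2\gamma\mathcal I=u_1/m$ and at $2\gamma\mathcal I=(1-u_1)/(1-m)$. If $m<u_1$, both are learned together at $2\gamma\mathcal I=1$.

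### 4.2 All-or-nothing transition at a single length

**Corollary 4.1.** *Let $\Delta\ge0$, and let $L$ be equal to $\bar L$ or uniform on $\{3,\dots,\bar L\}$. Set $\gamma_{\rm IT}=1/(2\mathcal I)$. Then $\mathcal E_{\rm BO}\to s^2$ if $\gamma<\gamma_{\rm IT}$, and $\mathcal E_{\rm BO}\to\mathcal E_{\rm Bayes}$ if $\gamma>\gamma_{\rm IT}$.*

Thus, with any fixed amount of label noise, no estimator has a sample complexity independent of the length, although the model has only $2D$ parameters.

### 4.3 Vanishing label noise

The next result shows how this diverging threshold connects to $\alpha_{\rm IT}=1$.

**Theorem 4.2.** *Let $\beta=\infty$, and let $L\to\infty$ be deterministic with $\log L\le D$. Let $\Delta\ge0$ vary arbitrarily in a bounded set, and put*
$$\alpha^*=1+\frac{\log\log L}{\log(1+\Delta^{-2})},$$
*with $\alpha^*=1$ if $\Delta=0$. Fix $\delta>0$.*

1. *If $N\le(1-\delta)\alpha^*D$, then $s^2-\mathcal E_{\rm BO}\to0$.*
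2. *If $N\ge(1+\delta)\alpha^*D$, then $\liminf(s^2-\mathcal E_{\rm BO})>0$.*

This covers the proportional regime $N=\Theta(D)$. For instance, a noise variance of only $1/\log L$ moves the threshold from $N=D$ to $N=2D$.

## 5 Performance of the attention trained by least squares

Take $L=\bar L$ with $\log L\le D$, and fix $B\ge s$. We use the constrained form of ridge regularization. Let $(\hat k,\hat v)$ be any global minimizer of $\mathcal L$ over
$$K=\{(k,v):|k|\le a\log a,\ |v|\le B\}.$$
For large $L$, this set contains the Bayes predictor if $\beta<\infty$ and approximates it if $\beta=\infty$. No orthogonality is imposed on the weights. The proofs are in Appendix C.

**Theorem 5.1.** *Let $\Delta\ge0$ and assume (1). Set*
$$\gamma_{\rm ERM}=\Big(\log\frac{1+\Delta^2}{\Delta^2+1/\beta}\Big)^{-1},$$
*which is zero if $\Delta=0$ and $\beta=\infty$. Then, in probability,*
$$\big(\mathcal L(\hat k,\hat v),\ \mathcal E(\hat k,\hat v)\big)\longrightarrow\begin{cases}\big(s^2e^{-1/\gamma},\ s^2(2-e^{-1/\gamma})\big)&\text{if }\gamma<\gamma_{\rm ERM},\\ \big(\mathcal E_{\rm Bayes},\ \mathcal E_{\rm Bayes}\big)&\text{if }\gamma>\gamma_{\rm ERM}.\end{cases}$$

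Below the threshold, the minimizer attends to irrelevant tokens whose values happen to fit the labels. Its test risk is then worse than that of the null predictor.

**Corollary 5.1.** *If $\beta=\infty$, then $\gamma_{\rm ERM}=\gamma_{\rm IT}$. If $\beta<\infty$, then $\gamma_{\rm ERM}>\gamma_{\rm IT}$. For noiseless labels, $\gamma_{\rm IT}=0$ and $\gamma_{\rm ERM}=1/\log\beta$.*

The gap arises because, under soft selection, the law of $y$ given $X$ is a mixture. The likelihood exploits its separate modes, whereas the square loss sees only its mean and variance.

We end with the scope of these results. They are asymptotic, and the convergence in $L$ is slow. They concern statistical limits and global minimizers, and do not provide efficient algorithms. A different regularization could change $\gamma_{\rm ERM}$, but Corollary 4.1 rules out any threshold below $\gamma_{\rm IT}$.

## References

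- N. Barnfield, H. Cui, Y. M. Lu (2025). High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.
- A. Bovier (2006). *Statistical Mechanics of Disordered Systems.* Cambridge University Press.
- G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet (2026). Scaling limits of long-context Transformers. arXiv:2605.08505.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification.* IMS Lecture Notes 56.
- L. Catteau, O. Duranthon, L. Zdeborová (2026). Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228.
- O. Duranthon, P. Marion, C. Boyer, B. Loureiro, L. Zdeborová (2025). Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936.
- B. Edelman, S. Goel, S. Kakade, C. Zhang (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
- D. Haussler, M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.
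- A. Lapidoth (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory* 42.
- C. Luneau, J. Barbier, N. Macris (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.
- P. Marion, R. Berthier, G. Biau, C. Boyer (2024). Attention layers provably solve single-location regression. arXiv:2410.01537.
- J. Niles-Weed, I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.
- J. Pitman, M. Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.
- G. Reeves, J. Xu, I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- M. Sagitova, O. Duranthon, L. Zdeborová (2026). Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993.
- E. Song, P. Cuff, H. V. Poor (2016). The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory* 62.
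- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- M. Talagrand (2003). *Spin Glasses: A Challenge for Mathematicians.* Springer.
- J. Trauger, A. Tewari (2024). Sequence length independent norm-based generalization bounds for Transformers. *AISTATS*.
- E. Troiani, H. Cui, Y. Dandi, F. Krzakala, L. Zdeborová (2025). Fundamental limits of learning in sequence multi-index models and deep attention networks. arXiv:2502.00901.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- C. Yang, N. Srebro, Z. Li (2026). Tight sample complexity of Transformers. arXiv:2606.09731.

## A Estimates for a single sequence

Constants $c,C>0$ depend only on the fixed parameters, and "w.h.p." means with probability tending to one. We use two standard facts.

- For $\chi\sim\mathcal N(0,I_L)$, the variable $\max_\ell|\chi_\ell|/a$ has bounded exponential moments, and $\max_\ell\chi_\ell\le a$ w.h.p.
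- A cap of radius $r$ in $S^m$ has mass at most $(Cr)^m$, and at least $(cr)^m$ if $r\le1$.

In this appendix $\theta^*$ and $L$ are given. Since $v^*\perp k^*$,
$$z:=X_{\epsilon^*}v^*\sim\mathcal N(0,1)\ \text{ is independent of }\ \big(\epsilon^*,(X_\ell)_{\ell\ne\epsilon^*}\big).\tag{2}$$
For a unit vector $k$, we write $x=a|k-k^*|\in[0,2a]$.

### A.1 Agreement of two keys

**Lemma A.1.** *Given $X$, draw $\epsilon\sim\sigma(tXk)$ independently of $\epsilon^*$, where $t\in[0,\infty]$.*

1. *$\mathbb P(\epsilon=\epsilon^*)\le Ce^{-cx^2}$, uniformly in $t$ and $L$.*
2. *$\mathbb E\|\sigma(\beta aXk)-\sigma(\beta aXk^*)\|_1\to0$ as $L\to\infty$ and $x\to0$.*
3. *If $t=\beta=\infty$ and $x\le x_0$, then $\mathbb P(\epsilon=\epsilon^*)\ge c(x_0)>0$ for large $L$.*

*Proof.* Claim 1 is trivial for bounded $L$, so let $L$ be large. Let $G$ be the standard Gaussian tail, and define $b\in[3a/4,a]$ by $G(b)=1/L$. The hazard rate $-G'(m)/G(m)$ lies between $m$ and $m+1/m$. Hence
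$$LG(b+h)\le e^{-ah/2},\qquad LG(b-h)\ge e^{ah/2}\qquad(0\le h\le a/4).\tag{3}$$
For some $0\le r\le x/a$ and a standard Gaussian $\zeta$, we also have
$$X_{\epsilon^*}k=\Big(1-\frac{x^2}{2a^2}\Big)X_{\epsilon^*}k^*+r\zeta.\tag{4}$$

*Claim 1.* Put $h=x^2/(16a)$. Outside an event of probability $Ce^{-cx^2}$, the following hold:

- $X_{\epsilon^*}k^*\le b+h$, by (3).
- $X_{\epsilon^*}k^*\ge-a/4$, because this variable stochastically dominates $\mathcal N(0,1)$.
- $|\zeta|\le x/16$.
- At least $\frac12e^{x^2/32}$ tokens have $X_\ell k>b-h$, by (3) and Chebyshev's inequality.

If $k\cdot k^*\ge0$, then (4) gives $X_{\epsilon^*}k\le(b+h)-6h+h$. Otherwise it gives $X_{\epsilon^*}k\le a/4+a/8$. In both cases $X_{\epsilon^*}k\le b-h$. Softmax weights are nondecreasing in the score, so $\sigma(tXk)_{\epsilon^*}\le2e^{-x^2/32}$.

*Claim 2.* Let $\beta<\infty$, call the two weight vectors $\sigma$ and $\sigma^*$, and put $g_\ell=\beta aX_\ell(k-k^*)$. Then $\|\sigma-\sigma^*\|_1\le2\sum_\ell\sigma^*_\ell|e^{g_\ell}-1|$. The right side has mean $2\mathbb E|e^{g_{\epsilon^*}}-1|$. This tends to zero, because (4) gives
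$$|g_{\epsilon^*}|\le\beta\big(x^2\max_\ell|X_\ell k^*|/a+x|\zeta|\big).$$

For $\beta=\infty$, approximate by a large finite $\beta'$. Since $\max_\ell\sigma_\ell\ge|\sigma|^2$, Section 3.2 gives
$$\mathbb E\|\sigma(\beta'a\chi)-\sigma(\infty\chi)\|_1\le2/\beta'+o(1).\tag{5}$$
The triangle inequality concludes. We note for later that the left side of (5) decreases with $\beta'$.

*Claim 3.* The decomposition (4) also holds for a fixed token, with $\zeta$ independent of its $k^*$-score. If that score exceeds $b+(2+x^2)/a$ and $\zeta\ge0$, then both scores of the token exceed $b+2/a$. By the hazard bound, this has probability at least $e^{-2(2+x^2)}/(2L)$.

Independently, by (3), no other token exceeds $b+2/a$ in either score, with probability at least $1-2/e$. Sum over the $L$ choices of the token. ∎

### A.2 Likelihood ratios

Fix $\Delta>0$. For an orthonormal pair $\theta=(k,v)$, let
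$$p_\theta(y|X)=\sum_\ell\sigma(\beta aXk)_\ell\,\varphi_\Delta(y-X_\ell v),\qquad\Lambda_\theta=\frac{p_\theta(y|X)}{q(y)}.$$

**Lemma A.2.** *Let $(X,y)$ be generated by $\theta^*$.*

1. *$\mathbb E(\log\Lambda_\theta)^2\le C$ for all $\theta$ and $L$, and $\mathbb E\log\Lambda_{\theta^*}\to\mathcal I$ as $L\to\infty$.*
2. *$\mathbb E\Lambda_\theta\le1+Ce^{-cx^2}$.*
3. *$\mathbb E|\log\Lambda_\theta-\log\Lambda_{\theta^*}|\to0$ as $L\to\infty$ and $x+|v-v^*|\to0$.*

*Proof. Claim 1.* Write $\sigma=\sigma(\beta aXk)$. Jensen's inequality and the boundedness of $\varphi_\Delta$ give
$$-C\Big(1+y^2+\sum_\ell\sigma_\ell(X_\ell v)^2\Big)\le\log\Lambda_\theta\le C(1+y^2).$$
Since $Xv$ is independent of $\sigma$, the moment bound follows. The $\ell^1$ convergence in Section 3.2 gives convergence in law of $\log\Lambda_{\theta^*}$, and hence convergence of its mean.

*Claim 2.* Let $\sigma^-$ be the softmax computed without the token $\epsilon^*$. For $\ell\ne\epsilon^*$ we have $\sigma_\ell\le\sigma^-_\ell$. By (2), these terms contribute at most
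$$\mathbb E\int\sum_{\ell\ne\epsilon^*}\sigma_\ell^-\varphi_\Delta(y-X_\ell v)\,dy=1.$$

Draw $\epsilon\sim\sigma$ and set $z'=X_\epsilon v\sim\mathcal N(0,1)$. The remaining term is $\mathbb E[\mathbf 1_{\epsilon=\epsilon^*}\mathcal K(z,z')]$, where
$$\mathcal K(z,z')=\int\frac{\varphi_\Delta(y-z)\varphi_\Delta(y-z')}{q(y)}\,dy\le\sqrt{\mathcal K(z,z)\mathcal K(z',z')}.$$
A Gaussian integral gives $\mathcal K(z,z)=Ce^{z^2/(2+\Delta^2)}$. Thus $\mathcal K(z,z')$ has a bounded moment of order $1+\Delta^2/4$. Hölder's inequality and Lemma A.1(1) conclude.

*Claim 3.* The function $\varphi_\Delta$ is bounded and Lipschitz, so
$$\mathbb E|p_\theta-p_{\theta^*}|\le C\,\mathbb E\|\sigma-\sigma^*\|_1+C\,\mathbb E|X_{\epsilon^*}(v-v^*)|.$$
Since $|v\cdot k^*|=|v\cdot(k^*-k)|\le x/a$, the last term is at most $C(x+|v-v^*|)$. The first tends to zero by Lemma A.1(2). As $\log p_{\theta^*}$ is tight, the difference of the logarithms tends to zero in probability. Claim 1 gives uniform integrability. ∎

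## B Bayes-optimal risk

### B.1 Proof of Theorem 4.1: the horizon

Put $\kappa=D\log\log\bar L$, $\rho=\log a_{\bar L}$ and $U=(\log a_L)/\rho$. Then $D\rho\sim\kappa/2$ and $D\log\rho=o(\kappa)$, and $U$ has limiting distribution function $F$. Define
$$\Phi(u)=\gamma\mathcal IF(u)-u/2,\qquad\Psi(\gamma)=\max_{u\ge0}\Phi(u).$$
The function $\Phi$ is upper semicontinuous, and its maximizers lie in $[0,1]$.

For a set $A$ of pairs and a set $S$ of samples, let
$$Z_S(A)=\int_A\prod_{\mu\in S}\Lambda_\theta(X_\mu,y_\mu)\,\pi(d\theta).$$
We omit $A$ or $S$ when it is the whole set. The posterior mass of $A$ is $Z(A)/Z$. Moreover, $Z$ is the density of $\mathcal D$ with respect to the law $Q$ under which the labels are drawn from $q$ independently of the inputs. If $S$ depends only on the lengths, then $\mathbb E[Z_S/Z]=\mathbb E_QZ_S=1$. Therefore
$$\mathbb P(Z\le e^{-t}Z_S)\le e^{-t}.\tag{6}$$

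**Step 1: lower bound on $Z$.** Let $u>0$ be a continuity point of $F$. Take $S=\{\mu:U_\mu\le u\}$ and
$$A=\{\theta:|k-k^*|\le e^{-u\rho}/\rho,\ |v-v^*|\le1/\rho\}.$$
Choosing $k$ first and then $v\perp k$, the cap bounds give $\log\pi(A)\ge-\kappa u/2-o(\kappa)$. For $\theta\in A$ and $\mu\in S$ we have $x\le1/\rho$. Jensen's inequality and Lemma A.2(1,3) yield
$$\log Z_S\ge\log\pi(A)+\sum_{\mu\in S}\frac1{\pi(A)}\int_A\log\Lambda_\theta(X_\mu,y_\mu)\,\pi(d\theta)\ge\kappa\Phi(u)-o_P(\kappa).$$
By (6) and the right continuity of $F$, we get $\log Z\ge\kappa\Psi(\gamma)-o_P(\kappa)$.

**Step 2: upper bound on each shell.** Let $\omega(\theta)=\rho^{-1}\log(2/|k-k^*|)\ge0$. Fix $u\ge0$ and $\delta>0$. Take $A=\{u\le\omega<u+\delta\}$ and $S=\{\mu:U_\mu\le u+2\delta\}$.

For $\theta\in A$ and $\mu\notin S$ we have $x\ge e^{\delta\rho}$, so $\mathbb E\Lambda_\theta\le1+o(1)$ by Lemma A.2(2). For $\mu\in S$ we use $\mathbb E[\Lambda_\theta/\Lambda_{\theta^*}]=1$. Conditionally on $\theta^*$ and the lengths, this gives
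$$\mathbb E\,\frac{Z(A)}{\prod_{\mu\in S}\Lambda_{\theta^*}(X_\mu,y_\mu)}\le\pi(A)e^{o(N)}\le e^{-\kappa u/2+o(\kappa)}.$$
Markov's inequality and Lemma A.2(1) then give
$$\kappa^{-1}\log Z(A)\le\Phi(u+2\delta)+\delta+o_P(1).$$
For $A=\{\omega\ge2\}$, taking $S$ to be all samples gives the bound $\Phi(2)+o_P(1)$, and $\Phi(2)<\Psi(\gamma)$.

Cover $[0,2)$ by finitely many shells and let $\delta\to0$. With Step 1, we obtain $\kappa^{-1}\log Z\to\Psi(\gamma)$ in probability. If $u^*$ is the unique maximizer, then $\Phi$ is bounded away from $\Psi(\gamma)$ outside each neighborhood of $u^*$. Hence $\omega(\theta)\to u^*$ in probability for a posterior sample $\theta$.

**Step 3: mutual information.** We have $\log Z\le C\sum_\mu(1+y_\mu^2)$, and (6) with $S=\emptyset$ bounds the lower tail. So $\kappa^{-1}\log Z$ is uniformly integrable, and
$$J_N:=\mathbb E\log Z=\kappa\Psi(\gamma)+o(\kappa).\tag{7}$$
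The identity $I(\theta^*;\mathcal D)=N\,\mathbb E\log\Lambda_{\theta^*}-J_N$ proves the first claim of the theorem.

The function $\Psi$ is convex, and each maximizer $u$ gives a subgradient $\mathcal IF(u)$. Distinct maximizers give distinct subgradients, so uniqueness fails for at most countably many $\gamma$.

Suppose that $u^*$ is unique at $\gamma$. As $\gamma'\to\gamma$, maximizers $u'$ at $\gamma'$ converge to $u^*$ by upper semicontinuity. Continuity of $\Psi$ then forces $F(u')\to F(u^*)$. Hence $\Psi'(\gamma)=\mathcal IF(u^*)$.

**Step 4: risk.** Let $\bar p(\cdot|X)$ be the posterior average of $p_\theta(\cdot|X)$. This is the law of a fresh label given $(X,\mathcal D)$, and
$$J_{N+1}-J_N=\mathbb E\,{\rm KL}(\bar p\,\|\,q).$$
These increments are nondecreasing in $N$, because conditioning reduces entropy. Comparing them with difference quotients of (7) at nearby values of $\gamma$ shows that they converge to $\mathcal IF(u^*)$.

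At every test length we have
$$\mathbb E[{\rm KL}(p_{\theta^*}\|\,\bar p)\mid L]+\mathbb E[{\rm KL}(\bar p\,\|\,q)\mid L]=\mathbb E[\log\Lambda_{\theta^*}\mid L].$$
By Jensen's inequality, the second term is at most $\log\mathbb E[\Lambda_\theta\mid L]$, where $\theta$ is a posterior sample. By Step 2 and Lemma A.2(2), this is $o(1)$ uniformly over the lengths with $U>u^*+\delta$. The remaining lengths therefore carry the whole increment $\mathcal IF(u^*)$, and
$$\limsup\,\mathbb E[{\rm KL}(p_{\theta^*}\|\,\bar p);\,U\le u^*+\delta]\le\mathcal I\big(F(u^*+\delta)-F(u^*)\big).$$
The right side vanishes as $\delta\to0$.

For two densities $p,p'$, the squared difference of their means is at most $\|p-p'\|_1\int y^2(p+p')$. We combine this with Pinsker's inequality, Cauchy–Schwarz and $\mathbb Ey^4=3s^4$. In $L^2$, the mean $\bar m$ of $\bar p$ tends to $0$ on $\{U>u^*+\delta\}$. On the complement it approaches the Bayes predictor, up to an error that vanishes with $\delta$. Thus $\mathbb E\bar m^2\to(1-1/\beta)F(u^*)$. Since $\mathcal E_{\rm BO}=s^2-\mathbb E\bar m^2$, the proof is complete. ∎

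### B.2 Proof of Corollary 4.1

Here $F(u)=\mathbf 1_{u\ge1}$, so the case $\Delta>0$ follows from Theorem 4.1.

The quantity $\mathcal E_{\rm BO}-\Delta^2$ is the least mean square error for the noiseless test label. It is nonincreasing in $N$. It is nondecreasing in $\Delta$, since a learner can add noise to the labels. Keeping only the term $j=J$ in the definition of $\mathcal I$ gives
$$\mathcal I\ge\tfrac12\log(1+\Delta^{-2})+\mathbb E\log p_J\longrightarrow\infty\qquad(\Delta\to0).$$
For $\Delta=0$, comparison with a small positive noise therefore gives $\limsup\mathcal E_{\rm BO}\le1/\beta$. The Bayes risk is the matching lower bound. ∎

### B.3 Proof of Theorem 4.2: vanishing noise

Pass to a subsequence along which $\Delta$ converges. If the limit is positive, the result follows from Corollary 4.1 and the monotonicity just noted.

Assume now that $\Delta\to0$, and put $\lambda=\log(1/\Delta)$ and $\rho=\log a$. Then $\alpha^*\sim1+\rho/\lambda$. No constant below depends on $\Delta$. For a pair $\theta$, let $\epsilon$ maximize $X_\ell k$, and let $\epsilon^-$ maximize it over $\ell\ne\epsilon^*$.

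**Below the threshold.** We may assume $\Delta>0$. Indeed, at fixed $N,D,L$, approximating the optimal predictor by bounded continuous ones gives $\limsup_{\Delta\to0}\mathcal E_{\rm BO}(\Delta)\le\mathcal E_{\rm BO}(0)$.

Let $W(k)$ be the average of $\prod_\mu\Lambda_{(k,v)}(X_\mu,y_\mu)$ over unit vectors $v\perp k$. Let $\mathsf A$ be the matrix of the relevant training tokens, projected on $(k^*)^\perp$. Its rows are independent standard Gaussians in that space. Using $|m-m'|^2\ge|m|^2/2-|m'|^2$, we have w.h.p.
$$W(k^*)\le e^{C(N+D)}\Delta^{-N}\,\mathbb E_v\,e^{-|\mathsf A(v-v^*)|^2/(4\Delta^2)}.$$
With $j=\min(N,D-3)$, the mean over $\mathsf A$ of the last factor is
$$\mathbb E_v\Big(1+\frac{|v-v^*|^2}{2\Delta^2}\Big)^{-N/2}\le(\sqrt2\Delta)^j\,\mathbb E_v|v-v^*|^{-j}\le C^D\Delta^j.$$
Since $N+D=o(D\rho)$, it follows that w.h.p.
$$\log W(k^*)\le(N-D+3)_+\lambda+o(D\rho)\le(1-\delta+o(1))D\rho.$$

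Let $A=\{x\le\rho\}$, which has prior mass at most $e^{-(1-o(1))D\rho}$. Given $k^*$, the data have density $W(k^*)$ with respect to $Q$, so $\mathbb E[Z(A)/W(k^*)]=\pi(A)$. Markov's inequality and (6) show that $Z(A)/Z\to0$ in probability. A posterior sample thus has $x>\rho$ w.h.p.

For a pair with $x>\rho$, (2) and Lemma A.1(1) give
$$|\mathbb E[zX_\epsilon v]|=\big|\mathbb E[z(X_\epsilon v-X_{\epsilon^-}v)\mathbf 1_{\epsilon=\epsilon^*}]\big|\le Cae^{-c\rho^2}\to0.$$
For every pair, this correlation is at most $1$ in absolute value. Its average over a posterior sample equals $s^2-\mathcal E_{\rm BO}$, which proves part 1.

**Above the threshold.** By adding noise, we may assume $\lambda\le\rho^2$. This changes $\alpha^*$ by a factor $1+o(1)$. Fix $\delta'\in(0,1/2)$ so small that
$$n:=\lceil(1-\delta')N\rceil\ge(1+\delta/2)D(1+\rho/\lambda).$$
For a constant $M$ chosen below, let $V$ be the set of pairs for which at least $n$ training residuals satisfy $|y-X_\epsilon v|\le M\Delta$. The estimator samples $\theta$ from $\pi$ conditioned on $V$.

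*Mass of $V$.* For a constant $\eta>0$, consider
$$A=\{x\le\eta,\ |v-v^*|\le\Delta,\ |v\cdot k^*|\le3\Delta/a\}.$$
Choose $v$ first. Within its cap, $\mathbb E(v\cdot k^*)^2\le\Delta^2/(D-1)$. Since $a^2\le2D$, the last condition holds with probability at least $1/2$. The unit sphere of $v^\perp$ then has a point within $6\Delta/a$ of $k^*$. Hence $\pi(A)\ge(c\Delta/a)^D$.

For $\theta\in A$, we have $\mathbb E|y-X_{\epsilon^*}v|\le C\Delta$. By Lemma A.1(2), we can take $\eta$ small and $M$ large so that each residual is at most $M\Delta$ with probability at least $1-\delta'/2$. By the law of large numbers and Markov's inequality, w.h.p.
$$\pi(V)\ge\pi(A)/2\ge(c\Delta/a)^D.\tag{8}$$

*Wrong values.* Let $P(\theta)$ be the probability that one residual is at most $M\Delta$. Then $\mathbb P(\theta\in V)\le2^NP(\theta)^n$. On $\{\epsilon\ne\epsilon^*\}$ we have $\epsilon=\epsilon^-$, so (2) gives
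$$P(\theta)\le C\Delta+\mathbb P\big(\epsilon=\epsilon^*,\ |X_{\epsilon^*}(v^*-v)+\Delta\xi|\le M\Delta\big).\tag{9}$$

Suppose that $|v-v^*|+a|v\cdot k^*|\ge1/\lambda$. Condition on $Xk^*$. Except with probability $e^{-\sqrt L}\le\Delta$, we have $X_{\epsilon^*}k^*\ge a/2$. The variable in (9) is then Gaussian, and either its standard deviation or the absolute value of its mean is at least $c/\lambda$. Hence $P(\theta)\le C\lambda\Delta$.

The expected mass of such pairs in $V$ is at most $2^N(C\lambda\Delta)^n=e^{-(1-o(1))n\lambda}$. This is negligible compared with (8), because $n\lambda\ge(1+\delta/2)D(\lambda+\rho)$.

*Wrong keys.* Let $r$ be the norm of the component of $v-v^*$ orthogonal to $k$ and $k^*$. Conditioning on $Xk$ and $Xk^*$ in (9), and using Lemma A.1(1), gives
$$P(\theta)\le C\Delta+Ce^{-cx^2}\min(1,\Delta/r).$$
Given $k$, the projection of $v$ on a $(D-3)$-dimensional subspace orthogonal to $k$ and $k^*$ is uniform in the unit ball. Therefore $\mathbb P_v(r\le t)\le t^{D-3}$, and $\mathbb E_v\min(1,\Delta/r)^n\le D\Delta^{D-4}$.

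For an integer $x_0$, we deduce that
$$\mathbb E\,\pi(V\cap\{x\ge x_0\})\le C^n\Delta^n+C^n\Delta^{D-4}a^{1-D}\sum_{i\ge x_0}(i+1)^De^{-cni^2}.$$
We have $n\ge D$ and $a\Delta^{-4}=e^{O(\rho^2)}=e^{o(D)}$. So this too is negligible compared with (8), once $x_0$ is a large constant.

*Prediction.* W.h.p. the sampled pair has $x\le x_0$ and $|v-v^*|+a|v\cdot k^*|\le1/\lambda$. For such a pair,
$$k\cdot v^*=(k-k^*)\cdot(v^*-v)-k^*\cdot v=o(1/a).$$
Let $\tilde k$ be the normalized projection of $k$ on $(v^*)^\perp$, and let $\tilde\epsilon$ be the token it selects. Then $X_\epsilon(v-v^*)\to0$ in $L^4$, and $\mathbb P(\epsilon\ne\tilde\epsilon)\to0$ by Lemma A.1(2). The pair $(\tilde\epsilon,\epsilon^*)$ is independent of $Xv^*$, so Lemma A.1(3) gives
$$\mathbb E[yX_\epsilon v]=\mathbb P(\tilde\epsilon=\epsilon^*)+o(1)\ge c_0>0.$$
Since $X_\epsilon v\sim\mathcal N(0,1)$ for every pair, the predictor $c_0X_\epsilon v$ has expected risk at most $s^2-c_0^2+o(1)$. ∎

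## C Risk of the trained attention

We condition on $\theta^*$. Put $\rho=\log a$, $R=1/(2\gamma)=\lim D\rho/N$ and $d=s^2e^{-2R}$.

For weights $\vartheta=(k,v)$, let $\hat P_\vartheta$ and $P_\vartheta$ be the empirical and population laws of $(y,f_\vartheta(X))$, viewed on the compact square $[-\infty,\infty]^2$. Let
$$K_0=\{\vartheta\in K:{\rm dist}(k,\mathbb Rk^*)\le\rho^2\}.$$

### C.1 Comparison of training and test distributions

With $\sigma=\sigma(Xk)$, define the spread of the attended values as
$$T_\vartheta(X)=\sum_{\ell,m}\sigma_\ell\sigma_m|(X_\ell-X_m)v|.$$

**Lemma C.1.** *$\sup_{\vartheta\in2K}\mathbb P(T_\vartheta>\rho^3)\to0$.*

*Proof.* Write $k=te$ with $|e|=1$, and put $\chi=Xe$. Define
$$\psi(t)=\log\sum_\ell e^{t\chi_\ell},\qquad H(t)=\max_{|m|\le a}\Big(tm+\frac{a^2-m^2}2\Big).$$
We claim that $|\psi(t)-H(t)|\le C\rho^2$ with probability $1-o(1)$, where the $o(1)$ is uniform in $|t|\le3a\rho$. By symmetry, take $t\ge0$.

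For $t\le a$, we have $\mathbb Ee^{\psi(t)}=e^{H(t)}$, and Markov's inequality gives the upper bound. For $t>a$, use $\psi(t)\le\psi(a)+(t-a)\max_\ell\chi_\ell$.

For the lower bound, take $m=\min(t,a-3\rho/a)$. The number of scores above $m$ has mean at least $ce^{(a^2-m^2)/2}/a\ge ca^2$, and w.h.p. it exceeds half its mean. Thus $\psi(t)\ge H(t)-3\rho t/a-\rho-C$, which proves the claim.

Since $H'$ is 1-Lipschitz, w.h.p.
$$\sum_\ell\sigma_\ell e^{\pm(\chi_\ell-H'(t))}=e^{\psi(t\pm1)-\psi(t)\mp H'(t)}\le e^{C\rho^2}.$$
Jensen's inequality gives $\sum_\ell\sigma_\ell|\chi_\ell-H'(t)|\le C\rho^2$. If $v_\perp$ is the part of $v$ orthogonal to $e$, then $T_\vartheta\le C\rho^2+2\sum_\ell\sigma_\ell|X_\ell v_\perp|$. The last term has mean at most $4B$. ∎

**Lemma C.2.** *Let $h$ be continuous on $[-\infty,\infty]^2$. Then*
$$\sup_{K}\big(\hat P_\vartheta h-\log P_\vartheta e^h\big)\le R+o_P(1),\qquad\sup_{K_0}\big(\hat P_\vartheta h-\log P_\vartheta e^h\big)\le o_P(1).$$

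*Proof. A smoothed bound.* Let $g=(g_k,g_v)$ be uniform in the product $\mathcal B$ of two centered balls of radius $\eta=\rho^{-5}$. For a bounded measurable family $\Gamma_\vartheta(X,y)$, set
$$\mathcal G(\vartheta)=\frac1N\sum_\mu\Gamma_\vartheta(X_\mu,y_\mu)-\log\mathbb Ee^{\Gamma_\vartheta}.$$
Since $\mathbb Ee^{N\mathcal G(\vartheta)}=1$, w.h.p. $\int_{K+\mathcal B}e^{N\mathcal G}\le N\,{\rm vol}(K+\mathcal B)$. Jensen's inequality then gives
$$\sup_{\vartheta\in K}\mathbb E_g\mathcal G(\vartheta+g)\le\frac1N\log\frac{N\,{\rm vol}(K+\mathcal B)}{{\rm vol}(\mathcal B)}=R+o(1).\tag{10}$$

The keys in $K_0+\mathcal B$ lie in a cylinder of length $4a\rho$ and radius $2\rho^2$. With $K_0$ in place of $K$, the bound in (10) is therefore $O(D\log\rho+\rho)/N=o(1)$. It remains to remove the smoothing.

*Stability.* Since $\log L\le D$, w.h.p. all tokens in the training set and in a fresh sequence have norm at most $C\sqrt D$. For such a sequence, $X_\ell g_k$ and $X_\ell g_v$ are sub-Gaussian in $g$ with parameter $C\eta$.

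Put $w_\ell=e^{X_\ell g_k}$, $\bar w=\sum_\ell\sigma_\ell w_\ell$ and $\sigma'_\ell=\sigma_\ell w_\ell/\bar w$. Then
$$f_{\vartheta+g}-f_\vartheta=\bar w^{-1}\sum_\ell\sigma_\ell(w_\ell-1)(X_\ell v-f_\vartheta)+\sum_\ell\sigma'_\ell X_\ell g_v.$$
We have $\mathbb E_g(w_\ell-1)^2\le C\eta^2$, and $\mathbb E_g\bar w^{-2}\le C$ by convexity. Also, $g_v$ is independent of $\sigma'$. Hence
$$\mathbb E_g|f_{\vartheta+g}-f_\vartheta|\le C\eta(1+T_\vartheta).\tag{11}$$

Similarly,
$$T_{\vartheta+g}\ge\bar w^{-2}\sum_{\ell,m}\sigma_\ell\sigma_mw_\ell w_m|(X_\ell-X_m)v|-2\sum_\ell\sigma'_\ell|X_\ell g_v|.$$
By Markov's inequality, with probability $1-O(\eta)$ we have $\bar w\le2$, the double sum is at least $T_\vartheta/2$, and the subtracted term is at most $1$. Thus
$$\mathbb P_g(T_{\vartheta+g}\ge T_\vartheta/8-1)\ge1/2.\tag{12}$$

*Conclusion.* By Lemma C.1, choose $M\to\infty$ with $e^M\sup_{2K}\mathbb P(T_\vartheta>\rho^3)\le1$. Apply (10) to $\Gamma_\vartheta=M\mathbf 1\{T_\vartheta>\rho^3\}$ and use (12). W.h.p., for all $\vartheta\in K$, the fraction of training sequences with $T_\vartheta>\rho^4$ is at most $2(R+1)/M\to0$.

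On the other sequences, (11) is $O(1/\rho)$. Uniform continuity of $h$ gives $\sup_K\mathbb E_g|\hat P_{\vartheta+g}h-\hat P_\vartheta h|=o_P(1)$. Lemma C.1 and (11) give the same conclusion for $\log P_\vartheta e^h$. Finally, apply (10) and its version for $K_0$ to $\Gamma_\vartheta=h(y,f_\vartheta)$. ∎

### C.2 Upper bound on the training loss

**Lemma C.3.** *$\min_K\mathcal L\le\min(d,\mathcal E_{\rm Bayes})+o_P(1)$.*

*Proof.* The weights $(\min(\beta,\rho)ak^*,v^*)$ have loss $\mathcal E_{\rm Bayes}+o_P(1)$, by (5) and the law of large numbers.

Fix $d'\in(d,s^2)$ and put $\tau^2=s^2-d'$. Let $X^\circ$ be the training tokens projected orthogonally to $k^*$ and $v^*$. They are independent of the label vector $\mathbf y\sim q^{\otimes N}$.

On the inputs $X^\circ$, consider an auxiliary hard-selection model in dimension $D-2$. It has its own hidden pair $(k,v)$ and noise variance $d'/\tau^2$. Let $\mathbf y'$ be its label vector multiplied by $\tau$. Its information per label is $\frac12\log(s^2/d')<R$. So $\Psi=0$ in (7), which reads
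$$\mathbb E\,{\rm KL}\big({\rm Law}(\mathbf y'\mid X^\circ)\,\|\,q^{\otimes N}\big)=o(N).$$

Talagrand's (1996) inequality states that $W_2^2(P,q^{\otimes N})\le2s^2\,{\rm KL}(P\|q^{\otimes N})$ for every law $P$ on $\mathbb R^N$. We can therefore couple the two models, conditionally on $X^\circ$, so that $\mathbb E|\mathbf y-\mathbf y'|^2=o(N)$.

By (5), the weights $(a\rho k,\tau v)\in K$ fit $\mathbf y'$ with loss $d'+o_P(1)$. They thus fit $\mathbf y$ with loss $d'+o_P(1)$. Let $d'\downarrow d$. ∎

### C.3 Limits of the test distribution

**Lemma C.4.** *Consider a deterministic sequence $\vartheta\in K$ such that $P_\vartheta\to P$ weakly.*

1. *If $\vartheta\notin K_0$, then $y$ and $f$ are independent under $P$.*
2. *If $f$ is almost surely finite and is not constant under $P$, then $\mathcal E(\vartheta)\to\mathbb E_P(y-f)^2$.*

*Proof.* Write $k=te$ with $|e|=1$, and put $\chi=Xe$.

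*Claim 1.* We have $a|e-k^*|\ge\rho$, so $\mathbb E\sigma(Xk)_{\epsilon^*}\le Ce^{-c\rho^2}$ by Lemma A.1(1). Deleting the token $\epsilon^*$ changes $f$ by at most $2\sigma(Xk)_{\epsilon^*}\max_\ell|X_\ell v|$, which tends to zero in probability. After the deletion, the output is independent of $y$ by (2).

*Claim 2.* If $t\le a/2$, the variables
$$\frac1L\sum_\ell e^{t\chi_\ell-t^2/2}-1\qquad\text{and}\qquad\frac1L\sum_\ell e^{t\chi_\ell-t^2/2}(X_\ell v-k\cdot v)$$
are centered and have variance at most $Ca^2/\sqrt L$. Then $f-k\cdot v\to0$ in probability, which contradicts the hypothesis. So $t>a/2$ eventually.

The quantity $\sigma(t\chi)^\top\chi$ increases with $t$. The same computation at $t=a/2$ and $v=e$ shows that it exceeds $a/3$ w.h.p. Now write
$$f=(v\cdot e)\,\sigma(t\chi)^\top\chi+\sigma(t\chi)^\top Xv_\perp.$$
The second term has bounded moments, so tightness of $f$ forces $|v\cdot e|\le C/a$. Hence $f$ is bounded in $L^4$, and the risk converges. ∎

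### C.4 Proof of Theorem 5.1

Suppose that, along a subsequence, the claimed limit is missed by a fixed amount with probability bounded below. By a diagonal argument, we can select datasets on which it is missed and along which:

- the conclusion of Lemma C.2 holds for a countable dense family of functions $h$;
- the conclusion of Lemma C.3 holds;
- the empirical law of the labels converges to $q$.

Pass to a further subsequence on which the minimizers $\hat\vartheta$ lie all inside $K_0$ or all outside it, and on which $\hat P_{\hat\vartheta}\to\hat P$ and $P_{\hat\vartheta}\to P$. The Donsker–Varadhan formula gives ${\rm KL}(\hat P\|P)\le R$, and gives $\hat P=P$ in the first case. By lower semicontinuity,
$$\mathbb E_{\hat P}(y-f)^2\le\liminf\mathcal L(\hat\vartheta)\le\limsup\mathcal L(\hat\vartheta)\le\min(d,\mathcal E_{\rm Bayes})<s^2.\tag{13}$$
In particular, $f$ is finite and not constant under $\hat P$.

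*Inside $K_0$.* By Lemma C.4(2), the test risk converges to $\mathbb E_{\hat P}(y-f)^2$. This limit is at least $\mathcal E_{\rm Bayes}$. By (13), we get $\mathcal E_{\rm Bayes}\le d$, and both the training loss and the test risk converge to $\mathcal E_{\rm Bayes}$.

*Outside $K_0$.* By Lemma C.4(1), $P=q\otimes P_f$, where the subscript denotes the marginal of $f$. Write $\mathsf h$ for differential entropy under $\hat P$. Then
$$R\ge{\rm KL}(\hat P\|P)=I_{\hat P}(y;f)+{\rm KL}(\hat P_f\|P_f)\ge\mathsf h(y)-\mathsf h(y-f)\ge\frac12\log\frac{s^2}{\mathbb E_{\hat P}(y-f)^2}.$$
So $\mathbb E_{\hat P}(y-f)^2\ge d$. By (13), we get $d\le\mathcal E_{\rm Bayes}$, the training loss converges to $d$, and every inequality in the last display is an equality.

Equality means that $P_f=\hat P_f$, and that under $\hat P$ the residual $y-f$ is $\mathcal N(0,d)$ and independent of $f$. Hence $P_f=\mathcal N(0,s^2-d)$. By Lemma C.4, the test risk converges to $2s^2-d$.

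Finally, $d-\mathcal E_{\rm Bayes}$ has the sign of $\gamma-\gamma_{\rm ERM}$. Only the first case is possible above the threshold, and only the second below it. In each case the limit is the claimed one, which contradicts the choice of the datasets. ∎

### C.5 Proof of Corollary 5.1

The cases $\beta=\infty$ and $\Delta=0$ follow from the formulas. Otherwise, let $S=\sum_jp_jz_j^2-(\sum_jp_jz_j)^2$. This variable has mean $1/\beta$ and is not constant. Given $(p,z)$, the label in Section 3.2 has variance $\Delta^2+S$.

The Gaussian law maximizes entropy at a given variance. Combining this with the strict form of Jensen's inequality gives
$$2\mathcal I\ge\mathbb E\log\frac{s^2}{\Delta^2+S}>\log\frac{s^2}{\Delta^2+1/\beta}=\frac1{\gamma_{\rm ERM}}.\qquad∎$$
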